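# Testing super-diagonal structure after ordering the variables by principal components

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C12, C38, C55

*Keywords:* Conditional central limit theorem; Corrgram; High dimensionality; Selective inference; Wishart matrix

## Abstract

The super-diagonals of a covariance matrix depend on the order of the variables, which is often read off the principal components of the data to be tested. We ask whether this reuse of the data invalidates the test of He and Chen (2016) for a vanishing super-diagonal. Consider $n$ Gaussian observations in dimension $p\to\infty$, a covariance with eigenvalues bounded away from zero and infinity, and a super-diagonal of length proportional to $p$. If $p=o(n^2)$, then for every ordering computed from a fixed number of leading eigenpairs of the sample covariance, the unadjusted test has asymptotically the same conditional size and power as if the ordering had been given in advance. The rate is sharp: for white noise ordered by eigenvector angles with $p\sim n^2$, a consistently standardized 5% test at a short lag has limiting size 0.41. Subtracting the components used for the ordering restores size and power when $p/n^{4/3}\to\infty$ and $\log p=o(n^{1/5})$.

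## 1. Introduction

Many methods for large covariance matrices rely on an order of the variables in which dependence weakens with distance. Time series and some spatial data come with such an order. Cross sections of assets or economic indicators do not, and the order has to be constructed from the sample.

Tests for bandedness in a given order were developed by Cai and Jiang (2011) and Qiu and Chen (2012). He and Chen (2016) gained power by testing one super-diagonal at a time. Their theory treats the order as fixed. In their empirical study, however, the stocks are first arranged by the corrgram method of Friendly (2002), which uses two leading sample eigenvectors, and are then tested on the same returns. That method is designed to move large sample correlations towards the diagonal, so it is natural to ask whether it creates the structure that the test reports.

This is a question of selective inference (Fithian et al., 2014). The closest work on covariance is Saha et al. (2022), who gave an exact conditional test of independence for a block of Gaussian variables found by thresholding correlations, with $n>p$. Choi et al. (2017) and Perry et al. (2024) conditioned on singular vectors to draw inference about a mean matrix observed with isotropic noise. We borrow their device of conditioning through the singular value decomposition. These results do not give the law of selected entries of a sample covariance when the population covariance is unknown and the selection is spectral.

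We show that, for Gaussian data with a well conditioned covariance, the answer changes at $p\asymp n^2$. Below this dimension, no rule based on a fixed number of leading eigenpairs alters the limiting size or power function of the test on a long super-diagonal. No population eigengap, sparsity, mixing condition or consistency of the eigenvectors is needed. At $p\asymp n^2$ the angular ordering of white noise shifts the statistic by an explicit amount, which a simple deflation removes.

The proof rests on two facts. Given the leading eigenpairs, the rest of the data has a strongly log-concave law. Moreover, the leading eigenvalues of a Wishart matrix satisfy a repulsion bound that is uniform in the covariance.

Section 2 sets out the statistics and assumptions. Section 3 gives the conditional limit theory. Section 4 treats the unadjusted test, and Section 5 the deflated one. Proofs are in the Appendix.

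## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent $p$-vectors with mean $\mu$ and covariance $\Sigma=(\sigma_{ij})$. Put
$$x_t=X_t-\bar X,\quad W=\sum_{t=1}^n x_tx_t^T,\quad m=n-1,\quad N=\min(m,p),\quad M=\max(m,p).$$
Let $\lambda_1>\dots>\lambda_N$ be the positive eigenvalues of $W$, and let $v_1,\dots,v_N$ be unit eigenvectors with independent random signs. Write $\mathcal F$ for the $\sigma$-field generated by $(\lambda_j,v_j)_{j\le r}$.

An ordering $(i_1,\dots,i_p)$ and a lag $q$ determine
$$\mathcal P=\{(i_l,i_{l+q}):1\le l\le p-q\},\qquad D_q=\sum_{(i,j)\in\mathcal P}\sigma_{ij}^2 .$$
The hypothesis is $H_{0,q}:D_q=0$. Written in terms of the centred data, the U-statistic of He and Chen (2016) is
$$\hat D_q=\sum_{\mathcal P}\left\{\frac{W_{ij}^2}{n(n-3)}+\frac{W_{ii}W_{jj}}{n(n-1)(n-2)(n-3)}-\frac{\sum_t x_{ti}^2x_{tj}^2}{(n-2)(n-3)}\right\}.\tag{2.1}$$

We use the following conditions, in which $c_0\in(0,1)$ is a constant.

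**A1** The $X_t$ are Gaussian, and the eigenvalues of $\Sigma$ lie in $[c_0,1/c_0]$.

**A2** $n,p\to\infty$ and $\log p=o(n^{1/5})$.

**A3** The integer $r\ge1$ is fixed. The ordering and the lag are $\mathcal F$-measurable, and $1\le q\le(1-c_0)p$.

The assumptions of He and Chen (2016) also imply bounded eigenvalues. We drop their mixing condition but require normality. The rule in A3 may be discontinuous and may depend on $n$, $p$ and the original labels. The main example is the *angular ordering*: $r=2$, and the variables are arranged by the polar angles of the points $(v_{1,i},v_{2,i})$, with the circle cut at any $\mathcal F$-measurable place. This is Friendly's rule applied to the sample covariance.

For $e=(i,j)$ and $e'=(k,l)$ in $\mathcal P$, let $\omega_{ee'}=\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}$, and define
$$V_q=V_q(\Sigma)=\sum_{e,e'}\omega_{ee'}^2,\qquad \nu_q^2=\frac{2V_q}{n(n-1)},\qquad \delta_q=\frac{D_q}{\nu_q}.$$
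For a fixed ordering, $\nu_q^2$ is the asymptotic null variance of $\hat D_q$, and $\delta_q$ is a signal-to-noise ratio. Under A3 these quantities are random. By the Cauchy–Schwarz inequality $\max_e\sum_{e'}|\omega_{ee'}|$ is bounded, and $\omega_{ee}\ge c_0^2$. Hence $V_q\asymp p$.

## 3. Asymptotic results

Conditioning on $\mathcal F$ confines the remaining eigenvalues below $\lambda_r$. The effect of this constraint is controlled by the next result, which holds for every sample size and dimension.

**Proposition 1.** *Let the data be Gaussian with any positive definite $\Sigma$. Put $t_{jk}=\lambda_k/(\lambda_j-\lambda_k)$ for $j<k\le N$. For $N^{-1/3}\le\epsilon\le1$ and $\tau=\epsilon^{-2}\sqrt{M/N}$,*
$$\mathrm E\sum_{k>j}\frac{t_{jk}^2}{t_{jk}+\tau}\le C_j\,\epsilon\sqrt{mp},$$
*where $C_j$ depends only on $j$. In particular, $\mathrm E\,t_{j,j+1}\le (C_j+1)N^{1/6}M^{1/2}$.*

Thus the leading relative gaps are, in probability, at least of the Tracy–Widom order of the white case (Johnstone, 2001). Christoffersen et al. (2025) bounded all gaps at the smaller bulk scale, allowing non-Gaussian entries but requiring $p\asymp n$ and a well conditioned $\Sigma$. Mangoubi and Vishnoi (2025) obtained uniform gap bounds for additive Gaussian perturbations.

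**Theorem 1.** *Under A1–A3 there is a random variable $\xi=\xi_n$ with*
$$\sup_x|\Pr(\xi\le x\mid\mathcal F)-\Phi(x)|\xrightarrow{p}0\tag{3.1}$$
*such that, if $p=o(n^2)$,*
$$\hat D_q/\nu_q=\xi+\delta_q+o_p(1+\delta_q).\tag{3.2}$$

A test also needs an estimator of $V_q$. Applied to the centred data, estimator (3.4) of He and Chen (2016) is
$$\hat V_q=\frac1{n(n-1)}\sum_{t\ne u}(\hat Y_t^T\hat Y_u)^2,\qquad \hat Y_t=(x_{ti}x_{tj}-W_{ij}/n)_{(i,j)\in\mathcal P}.$$
It cannot serve in all dimensions. Since $\sum_t\hat Y_t=0$, the Cauchy–Schwarz inequality gives $\hat V_q^{1/2}\ge\sum_t|\hat Y_t|^2/\{n(n-1)\}$. For $\Sigma=I_p$ and a fixed ordering this bound is of order $p/n$, so $\hat V_q/V_q$ diverges when $p/n^2\to\infty$. We therefore also consider the thresholded plug-in estimator
$$\check V_q=V_q(\check\Sigma),\qquad \check\Sigma_{ij}=m^{-1}W_{ij}\,\mathrm I\{W_{ij}^2>n^{-1/2}W_{ii}W_{jj}\}.$$

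**Proposition 2.** *Under A1–A3, $\check V_q/V_q\xrightarrow{p}1$. If also $p=o(n^2)$, then $\hat V_q/V_q\xrightarrow{p}1$.*

## 4. Tests after reordering

The unadjusted test rejects $H_{0,q}$ when
$$\hat D_q>z_{1-\alpha}\sqrt{2V_q^*/\{n(n-1)\}},\tag{4.1}$$
where $V_q^*$ is $\hat V_q$ or $\check V_q$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Under A1–A3 and $p=o(n^2)$, with either variance estimator,*
$$\Pr(\text{reject}\mid\mathcal F)-\Phi(\delta_q-z_{1-\alpha})\xrightarrow{p}0.\tag{4.2}$$
*In particular, $\Pr(\text{reject},\,D_q=0)=\alpha\Pr(D_q=0)+o(1)$.*

A prespecified ordering is a special case of A3, so the limiting power function is the same with and without selection. Sample splitting would instead multiply $\delta_q$, for a given ordering, by the fraction of observations kept for testing.

The next theorem shows that the condition on $p$ cannot be weakened.

**Theorem 3.** *Assume A1–A3 with $\Sigma=I_p$ and the angular ordering. Let $q$ be nonrandom with $q/p\to\gamma\in[0,1)$, and let $\sqrt p/n\to\kappa\in(0,\infty]$. Then*
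$$\hat D_q/\nu_q=\xi+\left\{\sqrt{2(1-\gamma)}\,\cos(4\pi\gamma)+o_p(1)\right\}\frac{\sqrt p}{n}.$$
*If $q=o(p)$, the size of test (4.1) with $\check V_q$ tends to $\Phi(\sqrt2\,\kappa-z_{1-\alpha})$, which is one when $\kappa=\infty$.*

For $\kappa=1$ and $\alpha=0.05$ the limit is 0.41. The spurious signal is largest next to the diagonal and decreases to zero at $q=p/8$. Over those lags, reordered noise imitates a covariance with decaying super-diagonals.

## 5. Tests based on deflation

The shift in Theorem 3 is carried by the components that determine the ordering. Let
$$R=W-\sum_{j\le r}\lambda_jv_jv_j^T,\qquad m'=m-r,\qquad \check D_q=\sum_{\mathcal P}\frac{R_{ij}^2-R_{ii}R_{jj}/m'}{(m'+2)(m'-1)}.$$

**Theorem 4.** *Under A1–A3 and $p/n^{4/3}\to\infty$, expansion (3.2) holds with $\check D_q$ in place of $\hat D_q$. Test (4.1) based on $\check D_q$ and $\check V_q$ satisfies (4.2).*

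The ranges of Theorems 2 and 4 overlap. Using $\hat D_q$ when $p\le n^{3/2}$ and $\check D_q$ otherwise, each with $\check V_q$, gives a test that satisfies (4.2) under A1–A3 alone.

These results concern one lag, or a fixed number of lags with a Bonferroni correction. They do not cover parametric hypotheses on nonzero $D_q$, pervasive factors, or the estimated scales in a sample correlation matrix. They are asymptotic and give no verdict on a particular data set.

## Appendix A. Technical details

Write $\mathrm E'$ and $\mathrm{Var}'$ for moments given $\mathcal F$, and $\bar A=\mathrm E'A$. The operator, Frobenius, nuclear and maximum-entry norms are $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $|A|_\infty$. Put $\|A\|_{\mathcal P}^2=\sum_{\mathcal P}A_{ij}^2$. Constants $C$ depend only on $c_0$ and $r$.

Each index occurs at most once in each position of a pair in $\mathcal P$. Hence $\sum_{\mathcal P}|A_{ij}|\le\|A\|_*$, and likewise $\sum_i|A_{ii}|\le\|A\|_*$. We use this repeatedly.

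Let $\mathbf v=(v_1,\dots,v_r)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, and let $y_i^T$ be the rows of $\mathbf v\Lambda^{1/2}$. Define
$$\Omega=\Sigma-\Sigma\mathbf v(\mathbf v^T\Sigma\mathbf v)^{-1}\mathbf v^T\Sigma,\qquad H=2\sum_{j\le r}R(\lambda_jI-R)^{-1},\qquad K=\Omega(H-\bar H),$$
$$\mathcal E=W-m\Sigma,\qquad J=\bar{\mathcal E},\qquad Z=W-\bar W=R-\bar R,\qquad z=|Z|_\infty,\qquad s=m\sqrt{2V_q}.$$
Then $0\preceq\Omega\preceq\Sigma$, the matrix $\Sigma-\Omega$ has rank $r$, and $s\asymp n\sqrt p$. For a function $f$ of $R$, let $\nabla f$ be the symmetric matrix with $df=\mathrm{tr}(\nabla f\,dR)$, and let $\dot f$ be the derivative of $u\mapsto f(uR)$ at $u=1$.

We use four standard facts.

* **(F1)** If a density is the standard Gaussian density times a log-concave function, then $\mathrm{Var}f\le\mathrm E|\nabla f|^2$ (Brascamp and Lieb, 1976).
* **(F2)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
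* **(F3)** Under A1, for nonrandom $A$, $|\mathrm{tr}(A\mathcal E)|\le C(\sqrt{nx}\|A\|_F+x\|A\|)$ with probability at least $1-2e^{-x}$. This is the Hanson–Wright inequality (Vershynin, 2018).
* **(F4)** The Wasserstein distance from $\xi$ to $N(0,1)$ is at most $\sup|\mathrm E\{\varphi'(\xi)-\xi\varphi(\xi)\}|$, taken over $C^1$ functions with $|\varphi|,|\varphi'|\le2$ (Chen et al., 2011).

Identity (A.2) below is a conditional version of the Stein–Haff identity (Haff, 1979).

**Lemma 1.** *Let the data be Gaussian with any positive definite $\Sigma$, and let $r<N$. The centred data matrix equals $U\Lambda^{1/2}\mathbf v^T+U_\perp G$, with $R=G^TG$ and the following properties.*

*(i) The matrix $(U,U_\perp)$ is an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. The frame $U$ is uniform and independent of $(\mathcal F,G)$.*

*(ii) We have $G=\Xi B$, where $B$ is an $\mathcal F$-measurable $(p-r)\times p$ matrix with $B^TB=\Omega$. Given $\mathcal F$, the $m'\times(p-r)$ matrix $\Xi$ has density proportional to*
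$$e^{-\|\Xi\|_F^2/2}\prod_{j\le r}\det(\lambda_jI-R)\;\mathrm I\{R\prec\lambda_rI\},$$
*and (F1) applies to this density.*

*(iii) For locally Lipschitz $f$, taken nonnegative in (A.3),*
$$\mathrm{Var}'f\le4\|\Sigma\|\,\mathrm E'\|G\nabla f\|_F^2,\tag{A.1}$$
$$\mathrm E'\{(R-m'\Omega+\Omega H)_{ij}f\}=2\,\mathrm E'(\Omega\,\nabla f\,R)_{ij},\tag{A.2}$$
$$\mathrm E'(f\,\mathrm{tr}H)\le\mathrm E'(f\Delta)+2\,\mathrm E'\dot f.\tag{A.3}$$
*Here $\Delta\ge0$ does not depend on $f$, and $\mathrm E\Delta^2\le C_r\,mp$ with $C_r$ depending only on $r$.*

**Proof.** In singular value coordinates, Lebesgue measure on $m\times p$ matrices is a constant times
$$\prod_{k<l}(\lambda_k-\lambda_l)\prod_k\lambda_k^a\,d\lambda,\qquad a=(M-N-1)/2,\tag{A.4}$$
times the uniform measures on the two frames (Muirhead, 1982). The exponent $a$ is the same for $m'\times(p-r)$ matrices. Given the first $r$ singular triples, the complementary block therefore has Lebesgue density proportional to
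$$e^{-\mathrm{tr}(\Sigma^{-1}R)/2}\prod_{j\le r<k}(\lambda_j-\lambda_k)\;\mathrm I\{\lambda_{r+1}<\lambda_r\}.$$
The Gaussian factor, restricted to rows orthogonal to $\mathbf v$, has row covariance $\Omega$. This gives (i) and the density in (ii).

The map $\Xi\mapsto\lambda_jI-R$ is concave in the semidefinite order, and $\log\det$ is increasing and concave. So (F1) applies, and $\nabla_\Xi f=2G\nabla fB^T$ gives (A.1).

The density is Lipschitz with compact support, so integration by parts has no boundary term. The gradient of minus its logarithm is $\Xi+2G\sum_j(\lambda_jI-R)^{-1}B^T$. With $\mathbf e_i$ the coordinate vectors, the vector field $fG\mathbf e_j\mathbf e_i^TB^T$ gives (A.2). The field $f\Xi$ gives (A.3) with $\Delta=\{m'(p-r)-\mathrm{tr}(\Sigma^{-1}R)\}_+$.

Finally, write $\Sigma^{-1/2}W\Sigma^{-1/2}=G_0^TG_0$ with $G_0$ a standard Gaussian $m\times p$ matrix. Since $\lambda_jv_j^T\Sigma^{-1}v_j\le\|G_0\|^2$,
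$$\Delta\le\big|mp-\|G_0\|_F^2\big|+r(\|G_0\|^2-m-p)_++r^2.$$
The bound on $\mathrm E\Delta^2$ follows from (F2). □

Take $f=1$ in (A.2) and (A.3), and apply (F1) to linear functions of the symmetrically distributed $\Xi$. Under A1 we obtain, for $\mathcal F$-measurable $A$,
$$\bar R=m'\Omega-\Omega\bar H\preceq m'\Omega,\qquad \mathrm E\,\mathrm{tr}H\le C\sqrt{np},\qquad \mathrm{Var}'\{\mathrm{tr}(AR)\}\le Cn\|A\|_F^2.\tag{A.5}$$
The last bound uses (A.1). Identity (A.2) now reads
$$\mathrm E'\{(Z+K)_{ij}f\}=2\,\mathrm E'(\Omega\,\nabla f\,R)_{ij}.\tag{A.6}$$

**Proof of Proposition 1.** Fix $j$, and let $k,l$ range over $j+1,\dots,N$. Put
$$t_k=t_{jk},\quad g_k=\frac{t_k}{t_k+\tau},\quad f_k=t_kg_k,\quad S=S_j=\sum_kf_k,\quad F=\tau\sum_kg_k,\quad L=\epsilon\sqrt{mp}.$$
Then $1\le\tau\le L$, $t_k=f_k+\tau g_k$, and $f_k':=df_k/dt_k=2g_k-g_k^2$.

Apply (A.3) to $F$ with $r=j$. We have $\mathrm{tr}H\ge2F$ and $\dot F=\tau\sum g_k(1-g_k)(1+t_k)\le\tau F$. Hence $2\mathrm EF^2\le\mathrm E(F\Delta)+2\tau\mathrm EF$, and so $\mathrm EF^2\le C_jmp$.

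The density $\rho$ of the eigenvalues is proportional to (A.4) times $e^{\psi(\lambda)}$, where
$$\psi(\lambda)=\log\int\exp\Big(-\tfrac12\sum_{i\le N}\lambda_iw_i^T\Sigma^{-1}w_i\Big)dw$$
and the integral is over orthonormal $N$-frames. The function $\psi$ is convex and symmetric, so $\partial_j\psi\ge\partial_k\psi$ for $k>j$. The vector field $b=\lambda_j\sum_kf_k(\mathbf e_j-\mathbf e_k)$ therefore satisfies $b\cdot\nabla\psi\ge0$, whatever $\Sigma$ is.

Using $\lambda_j\partial_jt_k=-t_k(1+t_k)$ and $\lambda_j\partial_kt_k=(1+t_k)^2$, we find
$$\frac{\mathrm{div}(\rho b)}\rho=b\cdot\nabla\psi-a\sum_kg_k+\sum_kA_k+\sum_{k<l}A_{kl}-\sum_{i<j}\sum_kf_k\Big(t_{ij}-\frac{\lambda_j}{\lambda_i-\lambda_k}\Big),$$
where
$$\begin{aligned}A_k&=f_k+(1+t_k)\{2f_k-(1+2t_k)f_k'\}\\&=f_k-(1+t_k)(2\tau g_k^2+f_k')\ge-(2\tau+3)f_k-2g_k,\\ A_{kl}&=-\frac{f_k(1+t_l)^2-f_l(1+t_k)^2}{t_k-t_l}=f_kf_l-(2\tau-1)g_kg_l-g_k-g_l.\end{aligned}$$

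Let $\chi=1/(S+L)$. Since $-b\cdot\nabla S\ge S\sum f_k't_k^2\ge S\sum f_k^2$,
$$\chi\sum_{k<l}f_kf_l+b\cdot\nabla\chi\ge\tfrac12\chi^2S^3\ge\tfrac12S-L.$$
Also $t_{ij}\le S_i+\tau$ for $i<j$, and $N+a+2\le2M$. Combining these bounds gives
$$\frac{\mathrm{div}(\rho\chi b)}\rho\ge\frac S2-L-(2\tau+3)-\frac{F^2+2MF}{\tau L}-\sum_{i<j}(S_i+\tau).\tag{A.7}$$

Integrate (A.7) against $\rho$ over the region where $\lambda_N$ and all gaps exceed $u$ and $\lambda_1<1/u$. We have $|\chi b|\le2\lambda_j$, and the last coordinate of $\chi b$ is at most $2\lambda_N$ in absolute value. Since $a\ge-1/2$ and $\rho$ decays exponentially, the boundary flux is $O(u^{1/2})$ as $u\to0$.

As $\tau L=M/\epsilon$, the term involving $F$ has expectation at most $C_jL$. Monotone convergence and induction on $j$ give $\mathrm ES_j\le C_jL$. For the last assertion, take $\epsilon=N^{-1/3}$ and use $t_{j,j+1}\le S_j+\tau$. □

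From now on A1–A3 are in force.

**Lemma 2.** *Let $\ell_k=\log(ep/k)$. There is a random variable $\zeta$ with bounded moments of every order such that*
$$\|\mathcal E_{I,I'}\|\le\zeta\big(\sqrt{nk\ell_k}+k\ell_k\big)\tag{A.8}$$
*for all $k$ and all $k\times k$ submatrices, and*
$$|\mathrm{tr}(A\Sigma A\mathcal E)|\le\zeta|A|_\infty^2\,p\sqrt{n\log p}\tag{A.9}$$
*for all symmetric $A$ with at most two nonzero entries in each row.*

*The variables $z/\sqrt{n\log p}$, $|W|_\infty/n$ and $\|W\|/M$ have bounded moments of every order. Moreover $M/\lambda_r=O_p(1)$, and $\mathrm E(z-z_0)_+^2\le Cn/p$ for some $z_0=C\sqrt{n\log p}$.*

**Proof.** For (A.8), take $1/4$-nets of the two unit spheres. There are at most $\binom pk^29^{2k}\le e^{Ck\ell_k}$ pairs of vectors. Apply (F3) with $x=Cuk\ell_k$, $u\ge1$, and sum over $k$.

For (A.9), there are at most $(p+1)^{2p}$ supports. On each support, the bilinear form $\mathrm{tr}(A\Sigma A'\mathcal E)$ attains its maximum modulus over $|A|_\infty,|A'|_\infty\le1$ at one of at most $2^{4p}$ pairs of sign matrices. For these, $\|A\Sigma A'\|\le C$. Apply (F3) with $x=Cup\log p$.

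By (F3), $\Pr\{|\mathcal E|_\infty>C(\sqrt{nx}+x)\}\le2p^2e^{-x}$. Together with $z\le|\mathcal E|_\infty+\mathrm E'|\mathcal E|_\infty$ and Jensen's inequality, this gives the claims about $z$ and $|W|_\infty$. Those about $\|W\|$ and $\lambda_r$ follow from (F2), applied to $G_0$ and to a submatrix with sides $M$ and $r$. □

We split $H$ into the parts due to near and far eigenvalues. With $\tau$ as in Proposition 1 and $\theta=1-1/\tau$, let
$$H_1=2\sum_{j\le r}R(\lambda_jI-\theta R)^{-1},\qquad H_0=H-H_1.$$
Both are positive semidefinite, $\mathrm{tr}H_0\le2\sum_{j\le r}S_j$, and $H_1\preceq2r\tau R/\lambda_r$. Therefore
$$\mathrm E\,\mathrm{tr}H_0\le C\epsilon\sqrt{np},\qquad\|\bar H_1\|=O_p\big(\epsilon^{-2}\sqrt{n/p}\big).\tag{A.10}$$
In Lemmas 3 and 4 we take $\epsilon=N^{-1/10}$, so that $\epsilon\sqrt{\log p}\to0$.

**Lemma 3.** *We have $\mathrm E'(z\|K\|_*)=O_p(n\sqrt{p\log p})$ and $\mathrm E'\sum_{\mathcal P}(|K_{ij}|+|K_{ji}|)|Z_{ij}|=o_p(s)$.*

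**Proof.** Since $|\dot z|\le|R|_\infty\le|W|_\infty$, inequality (A.3) gives $\mathrm E(z\,\mathrm{tr}H)\le Cn\sqrt{p\log p}$. The first claim follows from $\|K\|_*\le C(\mathrm{tr}H+\mathrm{tr}\bar H)$.

Applying (A.3) to $(z-z_0)_+$ gives
$$\mathrm E(z\,\mathrm{tr}H_0)\le z_0\,\mathrm E\,\mathrm{tr}H_0+\mathrm E\{(z-z_0)_+\mathrm{tr}H\}\le C\epsilon n\sqrt{p\log p}+Cn=o(s).$$
Also $(\mathrm E'z)\,\mathrm{tr}\bar H_0=o_p(s)$. This bounds the contribution of $H_0$ to the second claim.

For $H_1$, let $\Psi=(\lambda_jI-\theta R)^{-1}$. Then $d(R\Psi)=\lambda_j\Psi\,dR\,\Psi$, and for every vector $w$,
$$|G\Psi w|\le\tau|Gw|/\lambda_r,\qquad|\lambda_j\Psi w|\le|w|+\tau|Gw|/\sqrt{\lambda_r}.$$
By (A.5), $\mathrm E'|Gw|^4\le Cn^2|w|^4$ for $\mathcal F$-measurable $w$. So (A.1) yields
$$\max_{i,k}\mathrm{Var}'(\Omega H_1)_{ik}\le C\Big(\frac{n\tau^2}{\lambda_r^2}+\frac{n^2\tau^4}{\lambda_r^3}\Big)=O_p\Big(\frac{\epsilon^{-8}n}{pN}\Big).$$
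Since $\mathrm E'\|Z\|_{\mathcal P}^2\le Cnp$, the Cauchy–Schwarz inequality bounds the contribution of $H_1$ by $O_p(\epsilon^{-4}N^{-1/2}s)=o_p(s)$. □

**Lemma 4.** *We have $\|J\|_{\mathcal P}^2=O_p(p)+o_p(s)$.*

**Proof.** By (A.5),
$$J=\{\mathbf v\Lambda\mathbf v^T-m(\Sigma-\Omega)\}-r\Omega-\Omega\bar H_0-\Omega\bar H_1,$$
and the matrix in braces has rank at most $2r$. Let $J_{(k)}$ be the $k$th largest of the $|J_{ij}|$ on $\mathcal P$. Let $I,I'$ be the rows and columns of the $k$ largest. Weyl's inequality for singular values gives
$$kJ_{(k)}\le\|J_{I,I'}\|_*\le2r\|J_{I,I'}\|+C\,\mathrm{tr}\bar H_0+Ck(1+\|\bar H_1\|).$$
By Jensen's inequality, $J$ satisfies (A.8) with $\bar\zeta$ in place of $\zeta$. In particular $|J|_\infty=O_p(\sqrt{n\log p})$. Hence, uniformly in $k$,
$$J_{(k)}\le O_p(1)\Big\{\sqrt{n\ell_k/k}+\ell_k+\epsilon^{-2}\sqrt{n/p}+\min\big(\sqrt{n\log p},\ \epsilon\sqrt{np}/k\big)\Big\}.$$
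The sum of the squares is $O_p(n\log^2p+p+nN^{2/5}+\epsilon n\sqrt{p\log p})$. Every term except $p$ is $o(s)$. □

The next proof combines Stein's method with integration by parts, as in Chatterjee (2009). Define
$$Q=\|Z\|_{\mathcal P}^2,\qquad Q_0=\sum_{\mathcal P}\big\{\tfrac12(\Omega_{ii}R_{jj}+\Omega_{jj}R_{ii})+\Omega_{ij}R_{ij}\big\},\qquad\xi=(Q-\bar Q_0)/s.$$

**Lemma 5.** *The variable $\xi$ satisfies (3.1).*

**Proof.** Let $A=\nabla Q=\sum_{\mathcal P}Z_{ij}(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)$, so that $\|A\|\le2z$. Apply (A.6) to $f=Z_{ij}\varphi(\xi)$ at the entries $(i,j)$ and $(j,i)$. Averaging the two and summing over $\mathcal P$ gives
$$\mathrm E'\Big[\Big\{Q-Q_0+\tfrac12\sum_{\mathcal P}(K_{ij}+K_{ji})Z_{ij}\Big\}\varphi(\xi)\Big]=s^{-1}\mathrm E'\{\mathrm{tr}(A\Omega AR)\,\varphi'(\xi)\}.$$
By (A.5), $\mathrm{Var}'Q_0\le Cnp=o(s^2)$. In view of Lemma 3 and (F4), it remains to show that
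$$\mathrm E'|\mathrm{tr}(A\Omega AR)-s^2|=o_p(n^2p).\tag{A.11}$$

Regard $(Z_e)_{e\in\mathcal P}$ as a vector, and put $Q_\omega=\sum_eZ_e(\omega Z)_e$. Then $\mathrm{tr}(A\Sigma A\Sigma)=2Q_\omega$. Since $\Sigma-\Omega$ and $W-R$ have rank $r$, (A.9) gives
$$|\mathrm{tr}(A\Omega AR)-2mQ_\omega|\le Cz^2\big(\|W\|+\zeta p\sqrt{n\log p}\big).$$
The right side has expectation $o(n^2p)$. Also $|(\omega Z)_e|\le Cz$, so (A.1) gives $\mathrm{Var}'Q_\omega\le C\,\mathrm E'(z^2\mathrm{tr}W)=o_p(n^2p^2)$.

For the mean, apply (A.6) to $f=(\omega Z)_e$ and sum over $e$. By Lemma 3, with $e=(i,j)$ and $e'=(k,l)$,
$$\mathrm E'Q_\omega=\sum_{e,e'}\omega_{ee'}(\Omega_{ik}\bar R_{jl}+\Omega_{il}\bar R_{jk})+O_p(n\sqrt{p\log p}).$$
Replacing $\Omega$ by $\Sigma$ and $\bar R$ by $m\Sigma$ changes the sum by at most
$$C\|\omega\|_F\big(n\|\Sigma-\Omega\|_F+\|\bar R-m\Sigma\|_F\big)=O_p\{\sqrt p\,(n+\sqrt{np})\}.$$
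Thus $\mathrm E'Q_\omega=mV_q+o_p(np)$, which proves (A.11). □

Put $T=\sum_{\mathcal P}(W_{ij}^2-W_{ii}W_{jj}/m)$ and $T_R=\sum_{\mathcal P}(R_{ij}^2-R_{ii}R_{jj}/m')$.

**Lemma 6.** *We have*
$$(m+2)(m-1)\hat D_q-T=O_p\Big\{\sqrt{np}+n^{-1}\Big(p+\sum_i|y_i|^4\Big)\Big\}=O_p(M).$$

**Proof.** Let $L_4=\sum_t\sum_{\mathcal P}x_{ti}^2x_{tj}^2$. Rotation invariance gives
$$\mathrm E(L_4\mid W,\mathcal F)=\frac m{n(n+1)}\sum_{\mathcal P}(W_{ii}W_{jj}+2W_{ij}^2).$$
Substituting this for $L_4$ in (2.1) yields $T/\{(m+2)(m-1)\}$. It therefore suffices to bound $(\mathrm{Var}'L_4)^{1/2}$.

By Lemma 1 and (F1), $\mathrm E\,\mathrm{Var}(L_4\mid\mathcal F,U)\le C\,\mathrm E\sum_{t,i}x_{ti}^6\le Cnp$.

Let $u_t^T$ be the rows of $U$, and let $G_1^T$ be the first row of $G$. The conditional law of $G$ is invariant under left orthogonal multiplication. So, given $(\mathcal F,U)$, the vector $x_t$ is distributed as
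$$\mathbf v\Lambda^{1/2}u_t+(1-1/n-|u_t|^2)^{1/2}G_1.$$
Here $G_1$ is symmetric and $\mathrm E'G_{1i}^4\le C$. Hence $\mathrm E(L_4\mid\mathcal F,U)=\sum_th(u_t)$ for an even quartic polynomial $h$ with $\mathcal F$-measurable coefficients.

Since $\sum_tu_tu_t^T=I_r$, only the quartic part of $h$ contributes to the variance. That part is at most $C|u|^4(p+\sum|y_i|^4)$ in modulus, and $\sum_t|u_t|^4$ has $L^2$ norm $O(1/n)$. This proves the first bound. The second follows from $\sum|y_i|^4\le r\lambda_1|W|_\infty$. □

**Proof of Theorem 1.** By (A.5), $\|\bar R-m\Sigma\|_*$ and $\|J\|_*$ are $O_p(M)$. Since $\|\Sigma-\Omega\|_*\le C$ and $|\bar R|_\infty\le Cn$,
$$\bar Q_0=m\sum_{\mathcal P}\sigma_{ii}\sigma_{jj}+mD_q+O_p(M).$$
Next expand $W=m\Sigma+\mathcal E$. Use $\mathcal E=J+Z$ and (A.5) for the linear terms, and $\sum_i\mathcal E_{ii}^2=O_p(np)$ for the quadratic term. This gives
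$$m^{-1}\sum_{\mathcal P}W_{ii}W_{jj}=m\sum_{\mathcal P}\sigma_{ii}\sigma_{jj}+O_p(M).$$
By (A.5) again, $\|W\|_{\mathcal P}^2=Q+\|\bar W\|_{\mathcal P}^2+O_p(\sqrt n\|\bar W\|_{\mathcal P})$. Therefore
$$T=s\xi+\|\bar W\|_{\mathcal P}^2+mD_q+O_p\big(\sqrt n\|\bar W\|_{\mathcal P}+M\big).$$
If $p=o(n^2)$, then $M=o(s)$, and Lemma 4 gives $\|\bar W\|_{\mathcal P}^2=m^2D_q+o_p(s+m^2D_q)$. Lemmas 5 and 6, together with $s/(m^2\nu_q)\to1$, complete the proof. □

**Proof of Proposition 2.** For symmetric $A$, expanding $\omega$ shows that, for every ordering,
$$|V_q(\Sigma+A)^{1/2}-V_q^{1/2}|\le C\sqrt p\,|A|_\infty+C\Big(\sum_{i,j}A_{ij}^4\Big)^{1/2}.\tag{A.12}$$
We have $|W/m-\Sigma|_\infty=o_p(n^{-1/4})$. Thus, with probability tending to one, $|\check\Sigma_{ij}-\sigma_{ij}|\le\min(|\sigma_{ij}|,Cn^{-1/4})$ for all $i,j$. The claim for $\check V_q$ follows from (A.12).

Now let $p=o(n^2)$ and $\hat\Sigma=W/n$. Since $\mathrm E\sum(\hat\Sigma-\Sigma)_{ij}^4\le Cp^2/n^2=o(p)$, (A.12) gives $V_q(\hat\Sigma)/V_q\to1$ in probability.

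Condition on $(W,\mathcal F)$, and write $W=G_*^TG_*$ with $G_*$ a fixed $m\times p$ matrix. Let $g=(g_1,\dots,g_4)$ be a standard Gaussian $m\times4$ matrix, and put
$$\eta_u=G_*^Tg_u/\sqrt n,\qquad c=(I_4-\mathbf 1\mathbf 1^T/n)^{1/2}(g^Tg/n)^{-1/2}.$$
By rotation invariance we may take $x_t=\sum_uc_{tu}\eta_u$ for $t\le4$. The $\eta_u$ are independent $N(0,\hat\Sigma)$, and $c-I_4$ is $O(n^{-1/2})$ in every fixed $L^k$. Define
$$\phi_{uv}=(\eta_{ui}\eta_{vj}-\mathrm I\{u=v\}\hat\Sigma_{ij})_{\mathcal P},\qquad\phi_0=(\hat\Sigma_{ij})_{\mathcal P}.$$
Then
$$\hat Y_t=\sum_{u,v}c_{tu}c_{tv}\phi_{uv}+\Big(\sum_uc_{tu}^2-1\Big)\phi_0.$$

So $\hat Y_1^T\hat Y_2-\phi_{11}^T\phi_{22}$ is a combination of boundedly many inner products of the $\phi$'s, with coefficients $O(n^{-1/2})$. By (F1), each inner product has conditional variance $O_p(p\|\hat\Sigma\|)=O_p(pM/n)$. Only $\phi_0^T\phi_0$, $\phi_{uv}^T\phi_{uv}$ and $\phi_{uv}^T\phi_{vu}$ can have nonzero means. These means are $O_p(p)$, and the corresponding coefficients are $O(1/n)$.

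All $L^k$ norms of a Gaussian polynomial of degree four are comparable. Hölder's inequality therefore bounds the conditional $L^4$ norm of the difference by $O_p(\sqrt{pM}/n+p/n)=o_p(\sqrt p)$. The same holds for the pair $(3,4)$.

The variables $\phi_{11}^T\phi_{22}$ and $\phi_{33}^T\phi_{44}$ are conditionally independent, with second moment $V_q(\hat\Sigma)$ and fourth moment $O_p(p^2)$. By exchangeability, $\hat V_q$ has conditional mean $V_q(\hat\Sigma)+o_p(p)$ and conditional variance $o_p(p^2)$. □

**Proof of Theorem 2.** By Theorem 1 and Proposition 2, the standardized statistic equals $\xi+\delta_q+o_p(1+\delta_q)$. On the $\mathcal F$-measurable event $\{\delta_q\le d\}$, (4.2) follows from (3.1). On its complement, both terms of (4.2) are asymptotically as close to one as we wish when $d$ is large. □

**Proof of Theorem 4.** Put $\beta=\|\bar R\|_{\mathcal P}^2$. From $m'\Omega=\bar R+\Omega\bar H$ we obtain
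$$\sum_{\mathcal P}\Omega_{ij}\bar R_{ij}=\frac\beta{m'}+O_p(\sqrt{np}),\qquad\bar Q_0=\frac1{m'}\Big(\sum_{\mathcal P}\bar R_{ii}\bar R_{jj}+\beta\Big)+O_p(\sqrt{np}).$$
Apply (A.6) at the entry $(i,i)$ with $f=Z_{jj}$, and bound the variance by (A.1). With Lemma 3, this gives
$$\sum_{\mathcal P}Z_{ii}Z_{jj}=2\sum_{\mathcal P}\Omega_{ij}\bar R_{ij}+O_p(n\sqrt{p\log p}).$$
Expand $R=\bar R+Z$ in $T_R$. By (A.5), the terms linear in $Z$ are $O_p(\sqrt{n\beta}+\sqrt{np})$. Hence
$$T_R=s\xi+\beta+o_p(s+\beta).$$
It now suffices to prove
$$\|\bar R-m'\Sigma\|_{\mathcal P}^2=o_p(s).\tag{A.13}$$
The left side is at most $2m^2\|\Sigma-\Omega\|_{\mathcal P}^2+C\|\bar H\|_F^2$.

Since $\mathbf v\mathbf v^T\preceq W/\lambda_r$, we have $|\Sigma-\Omega|_\infty\le C\max_i(\Sigma W\Sigma)_{ii}/\lambda_r=O_p(n/p)$ by (F3). Together with $\|\Sigma-\Omega\|_*\le C$, this makes the first term $O_p(n^3/p)$.

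For the second term, note that
$$H\preceq\frac{2rR}{\lambda_r-\lambda_{r+1}}\preceq\frac{r(2+\mathrm{tr}H)R}{\lambda_r}.$$
Applying (A.3) to $f=w^TRw$ for unit vectors $w$ gives
$$\|\bar H\|\le Cn\{1+(\mathrm E'\Delta^2)^{1/2}\}/\lambda_r=O_p(n^{3/2}p^{-1/2}).$$
Now use (A.10) with $\epsilon=N^{-1/3}$:
$$\|\bar H\|_F^2\le\|\bar H\|\,\mathrm{tr}\bar H_0+\|\bar H_1\|\,\mathrm{tr}\bar H=O_p(n^{5/3}).$$
Both $n^3/p$ and $n^{5/3}$ are $o(s)$ when $p/n^{4/3}\to\infty$. This proves (A.13) and the expansion. Then (4.2) follows as in Theorem 2. □

**Proof of Theorem 3.** Here $D_q=0$, $V_q=p-q$ and $s=O(p)$. Theorem 4 applies and gives $T_R=s\xi+o_p(p)$.

The frame $\mathbf v$ is uniform, so we may write $\mathbf v=\eta(\eta^T\eta)^{-1/2}$, where $\eta$ has independent $N(0,I_2)$ rows $\eta_i^T$. By (F2), $\Lambda/p\to I_2$ in probability. Thus $y_i=\{I_2+o_p(1)\}\eta_i$, with the same matrix for every $i$. In particular $\sum|y_i|^4=O_p(p)$ and $\max_i|y_i|^2=O_p(\log p)$.

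It follows that $W_{ii}/m$ and $R_{ii}/m$ tend to one uniformly in $i$, and that the error in Lemma 6 is $o_p(p)$. By (A.5) and (A.13), $\sum_{\mathcal P}y_i^Ty_j\,R_{ij}=o_p(p)$. Substituting $W_{ij}=y_i^Ty_j+R_{ij}$ now gives
$$T-T_R=\sum_{\mathcal P}\{(\eta_i^T\eta_j)^2-|\eta_i|^2-|\eta_j|^2+2\}+o_p(p).\tag{A.14}$$

A linear map with positive determinant preserves the cyclic order of directions. The angular ordering is therefore, up to the cut, that of the $\eta_i$. By the Glivenko–Cantelli theorem, the angle between points $q$ places apart tends to $2\pi\gamma$ uniformly.

The radii $\varrho_l$, listed by increasing angle, are independent with $\mathrm E\varrho_l^2=2$. With indices taken modulo $p$, each product $\varrho_l^2\varrho_{l+q}^2$ is independent of all but at most two others. Chebyshev's inequality gives the law of large numbers on every fixed arc, both for these products and for the $\varrho_l^2$. As the terms are nonnegative, it holds uniformly over arcs, and so for any cut.

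The sum in (A.14) is therefore
$$(p-q)\{4\cos^2(2\pi\gamma)-2\}+o_p(p)=2(p-q)\cos(4\pi\gamma)+o_p(p).$$
Dividing by $s=m\sqrt{2(p-q)}$ gives the expansion. The limiting size follows from Lemma 5 and Proposition 2. □
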